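# Finite-time Collisions under Beacon-referenced Cyclic Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The beacon-referenced constant bearing pursuit law of Galloway and Dey is undefined when an agent reaches the neighbor it pursues. We ask whether this happens with positive probability for $n\ge3$ planar agents of equal speed. For a collision of a single pursuer–target pair, the answer is set by an explicit threshold. Suppose the gains are equal, the beacon has weight $\lambda\in(0,1)$, and agent $i$ has bearing angle $\alpha_i$. If $\lambda>(1-\lambda)\cos\alpha_i$, agent $i$ has such a collision from an open set of initial states. If the reverse strict inequality holds, it does so only from a null set. Almost every single-pair collision is a side-by-side contact at zero relative speed. Above the threshold, three contact laws each occur with positive probability: a power law with exponent greater than two, a quadratic law, and a quadratic law with log-periodic oscillations. The threshold case itself and collisions of three or more consecutive agents are not decided.

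## 1 Introduction

Cyclic pursuit lets a group of vehicles organize itself while each vehicle watches only one other (Marshall et al., 2004). With the constant bearing (CB) law of Wei et al. (2009), it produces circling, spiraling and rectilinear formations (Galloway et al., 2013). Galloway and Dey (2015, 2018) divided each agent's attention between its neighbor and a fixed beacon, which fixes the center and radius of the circling motion. They characterized the relative equilibria, studied local stability, and found invariant manifolds of spirals. A later paper treats circling equilibria in three dimensions (Galloway and Dey, 2019).

The planar analysis is carried out away from collisions, and the authors note that the dynamics need not keep neighbors apart. There are reasons to expect this restriction to be harmless. No agent is faster than its target, whereas classical capture results for proportional navigation assume a speed advantage (Guelman, 1971). The closest result we know is that of Richardson (2001), who showed that in classical equal-speed cyclic pursuit, a capture not involving the whole group has probability zero.

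In this work we show that the beacon-referenced law behaves differently. Collisions of a single pair at nonzero relative speed are indeed improbable. However, an agent can draw level with its target on the inside of a turn and touch it in finite time, and this event survives perturbation of the initial state. We know of no earlier analysis of these collisions.

The main contribution is Theorem 5.3. For $n\ge3$ agents of equal speed, single-pair collisions of agent $i$ with agent $i+1$ occur on an open set if an explicit quantity $\Delta_i$ is positive, and only on a null set if it is negative. Theorem 6.1 then gives the rate at which the gap closes. The reduced equation behind that theorem also governs waiting-time similarity solutions of the porous medium equation, where its phase plane and limit cycle are known (Lacey et al., 1982; Gratton and Vigo, 1998). Our measure estimates follow the ideas of Saari (1971) and Rantzer (2001), and the rescaling at contact is in the spirit of McGehee (1974).

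Section 2 states the model and introduces variables for a colliding pair. Section 3 shows that there are two terminal geometries. Section 4 constructs open sets of collisions, and Section 5 proves the converse. Section 6 analyzes the final approach.

## 2 Problem Formulation

### 2.1 Agents and steering law

Agent $i\in\{1,\dots,n\}$ has position $\mathbf r_i\in\mathbb R^2$ and heading $\varphi_i$. Indices are taken modulo $n$, and the beacon is at $\mathbf r_b$. Of the simplifying assumptions in Galloway and Dey (2018), we keep only the first.

**(A1)** All agents move at the same constant speed, normalized to 1.

Thus
$$\dot{\mathbf r}_i=(\cos\varphi_i,\sin\varphi_i),\qquad \dot\varphi_i=u_i. \tag{1}$$
Let $\rho_i$ and $\beta_i$ be the length and argument of $\mathbf r_{i+1}-\mathbf r_i$, and let $\rho_{ib}=|\mathbf r_b-\mathbf r_i|$. The shape angles are
$$\kappa_i=\beta_i-\varphi_i,\qquad \theta_{i+1}=\beta_i+\pi-\varphi_{i+1},\qquad \kappa_{ib}=\arg(\mathbf r_b-\mathbf r_i)-\varphi_i.$$
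They satisfy
$$\dot\rho_i=-(\cos\kappa_i+\cos\theta_{i+1}),\qquad \rho_i\dot\beta_i=\sin\kappa_i+\sin\theta_{i+1}. \tag{2}$$
The beacon-referenced CB law is
$$u_i=f_i+(1-\lambda)\dot\beta_i,\qquad f_i=\lambda\mu_i^b\sin(\kappa_{ib}-\alpha_{ib})+(1-\lambda)\mu_i\sin(\kappa_i-\alpha_i), \tag{3}$$
with $\lambda\in(0,1)$, gains $\mu_i,\mu_i^b>0$, and arbitrary angles $\alpha_i,\alpha_{ib}$. We write
$$\varepsilon=1-\lambda,\qquad \nu=\frac{1+\lambda}{2},\qquad \Delta_i=\lambda\mu_i^b-(1-\lambda)\mu_i\cos\alpha_i. \tag{4}$$

### 2.2 Collisions

The closed loop is smooth on the open set $\mathcal X\subset(\mathbb R^2\times S^1)^n$ where all $\rho_i$ and $\rho_{ib}$ are positive. The terms "null" and "almost every" refer to Lebesgue measure on $\mathcal X$.

Let $[0,T)$ be the maximal forward interval of a solution. If $T<\infty$, the positions converge and at least one of these distances tends to zero. We say that *link $i$ collides* if $\rho_i\to0$. The collision is *single* if no other link collides at time $T$.

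We put $\tau=T-t$, so that $\rho_i\le2\tau$ on a colliding link. All asymptotic statements refer to $t\uparrow T$. Positive constants $c,C$ may depend on the solution, and $A\asymp B$ means $cB\le A\le CB$.

### 2.3 A change of variables

Fix a link $i$ and a sign $\sigma\in\{-1,1\}$. Using continuous real lifts of the angles, define
$$\rho=\rho_i,\quad a=\sigma\kappa_i+\tfrac\pi2,\quad b=\sigma\theta_{i+1}-\tfrac\pi2,\quad \omega=\sigma\dot\beta_i,\quad f=\sigma f_i,\quad k=\sigma u_{i+1}.$$
At $a=b=0$ the two agents are abreast with equal headings, and $\sigma$ records the side on which the target lies. In that position, $k>0$ means that the pursuer is on the inside of the target's turn. Equations (2) and (3) become
$$\dot\rho=\sin b-\sin a,\qquad \rho\omega=\cos b-\cos a,\qquad \dot a=\lambda\omega-f,\qquad \dot b=\omega-k. \tag{5}$$
Next set
$$x=\frac{a+b}2,\qquad y=\frac{a-b}2,\qquad z=a-\lambda b=\varepsilon x+2\nu y.$$
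Then $2y\equiv\sigma(\varphi_{i+1}-\varphi_i)$ modulo $2\pi$, and
$$\dot\rho=-2\cos x\sin y,\quad \rho\omega=2\sin x\sin y,\quad \dot x=\nu\omega-\frac{f+k}2,\quad \dot z=-(f-\lambda k). \tag{6}$$
Finally, let
$$E=E_i(t)=\exp\Big(-\varepsilon\int_0^t\frac{\cos\kappa_i}{\rho_i}\,dt'\Big),\qquad\text{so that}\qquad \frac{\dot E}{E}=-\frac{\varepsilon\sin a}{\rho}.$$
Differentiation along (5) gives the following exact identities, where $\bar k$ is any constant:
$$\rho\dot\omega=(2\nu\omega-f)\sin a-(2\omega-k)\sin b, \tag{7}$$
$$\frac{d}{dt}\big(\rho^\nu\sin x\big)=-\frac{f+k}{2}\,\rho^\nu\cos x, \tag{8}$$
$$\frac{d}{dt}\,\frac{\rho^{\varepsilon/2}\sin y}{E}=\frac{k-f}{2}\,\frac{\rho^{\varepsilon/2}\cos y}{E}, \tag{9}$$
$$\frac{d}{dt}\,\frac{\rho^2(\omega-\bar k/2)}{E}=\frac{\rho}{E}\Big[(\nu\bar k-f)\sin a-(\bar k-k)\sin b\Big], \tag{10}$$
$$\frac{d}{dt}\log(\rho^\lambda E)=-\frac{\sin a-\lambda\sin b}{\rho}. \tag{11}$$

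## 3 Terminal geometry: Impacts and grazes

The singular quantity $\omega$ does not appear in the equation for $z$. Near a collision, the angle dynamics are therefore essentially one-dimensional, and this forces the angles to converge.

**Proposition 3.1.** *Suppose that link $i$ collides and link $i+1$ does not. Then $a$ and $b$ converge, and exactly one of the following holds.*

*(a) Impact: $\dot\rho$ has a nonzero limit, and $E\asymp\rho^{\varepsilon/2}$.*

*(b) Graze: for a suitable choice of $\sigma$ and of the lifts,*
$$|a|+|b|=O(\tau),\qquad \rho=O(\tau^2). \tag{12}$$

**Proof.** Both $f$ and $k$ are bounded, so $z$ is Lipschitz and has a limit $z_*$. Put $F(b)=\cos b-\cos(z_*+\lambda b)$. By (5),
$$\rho\,\dot b=F(b)+O(\tau),$$
uniformly in $b$. Hence, for each $c>0$, there is a time after which $\dot b$ has the sign of $F(b)$ whenever $|F(b)|\ge c$.

Since $0<\lambda<1$, there is a $c>0$ with the following property. Among any two consecutive odd multiples of $\pi$, at least one has $F\le-c$. Among any two consecutive even multiples, at least one has $F\ge c$. These levels are barriers, so $b$ is bounded.

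The zeros of $F$ are isolated, and every other level is eventually crossed in at most one direction. Thus $b$ converges, and so do $a$, $x$ and $y$. We denote limits by an asterisk.

If $\sin x_*\ne0$, then by (8) the function $\log|\rho^\nu\sin x|$ has a bounded derivative near $T$, which contradicts $\rho\to0$. So $\sin x_*=0$.

If $\sin y_*\neq0$, then $\dot\rho$ has a nonzero limit. By (9), $\log|\rho^{\varepsilon/2}\sin y/E|$ has a bounded derivative near $T$. This is case (a).

Otherwise $a_*$ and $b_*$ are congruent modulo $2\pi$ to a common value, $0$ or $\pi$. Changing $\sigma$ exchanges these two values, so we may assume $a,b\to0$. It remains to prove (12).

Work close to $T$, and choose $K>0$ with $|f+k|\le2K$ and $|z|\le\varepsilon K\tau/2$. Whenever $|x|\ge K\tau$, the relation $2\nu y=z-\varepsilon x$ shows that $y$ and $x$ have opposite signs and that $|y|\ge\varepsilon|x|/4$. By (6),
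$$\dot x\le K-c\,x^2/\rho\qquad\text{whenever }|x|\ge K\tau. \tag{13}$$
If $x+K\tau$ were ever nonpositive, it would decrease strictly from then on and could not tend to zero. Hence $x>-K\tau$. It follows that $y\le C\tau$ and $-\dot\rho\le C\tau$, so $\rho\le C\tau^2$.

Now let $L\ge K$. At any time when $x=L\tau$, (13) gives
$$\frac{d}{dt}(x-L\tau)\le K+L-cL^2.$$
Take $L$ so large that the right side is negative and that $x<L\tau$ at some fixed starting time. Then $x<L\tau$ persists. Thus $x$ and $z$ are both $O(\tau)$, which proves (12). ∎

For a graze we always choose $\sigma$ and the lifts as in (b).

We also need the limits of $f$ and $k$. If a heading $\varphi_j$ converges, then so does $\kappa_{jb}$, and a rate $O(\tau)$ carries over. This is clear if agent $j$ ends away from the beacon. If it ends at the beacon, it follows from $\mathbf r_b-\mathbf r_j(t)=\int_t^T\dot{\mathbf r}_j\,dt'$.

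Consider a single graze with $n\ge3$. The headings $\varphi_j$ with $j\ne i$ are Lipschitz, and by (12) the heading $\varphi_i$ is within $O(\tau)$ of its limit. Consequently
$$f=f_*+O(\tau),\quad k=k_*+O(\tau),\quad z=g\tau+O(\tau^2),\qquad g:=f_*-\lambda k_*. \tag{14}$$
Substituting $\kappa_i=-\sigma\pi/2$ into (3) gives
$$f_*=\sigma\lambda\mu_i^b\sin\big(\kappa_{ib}(T)-\alpha_{ib}\big)-(1-\lambda)\mu_i\cos\alpha_i\ \le\ \Delta_i. \tag{15}$$

**Lemma 3.2.** *Consider a single graze with $k_*>0$, $g>0$ and $f_*\ne\nu k_*$. Near $T$ we have $x>0$, $a\asymp\tau$ and $\omega>k_*/2$. Moreover,*
$$\frac{d}{dt}\,\frac{\rho^2(\omega-k_*/2)}{E}=\frac{\rho\sin a}{E}\big(\nu k_*-f_*+O(\tau)\big). \tag{16}$$

**Proof.** Since $f_*+k_*>0$, (8) shows that $\rho^\nu\sin x$ decreases to zero, so $x>0$. The identity $(1+\lambda)a=z+2\lambda x$, together with (12) and (14), gives $a\asymp\tau$. Then (10) with $\bar k=k_*$ gives (16).

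The differentiated quantity in (16) is strictly monotone near $T$, so $\omega-k_*/2$ eventually has one sign. Suppose that this sign is negative. Then
$$\dot x\le\tfrac12(\nu k_*-f_*-k_*)+o(1)=-\tfrac12(g+\nu k_*)+o(1),$$
so $x\ge\nu k_*\tau/2$ near $T$. Therefore
$$-\dot\rho/\rho=\omega\cot x\le \frac1{\nu\tau},$$
and $\rho\ge c\tau^{1/\nu}$. Since $1/\nu<2$, this contradicts (12). ∎

## 4 A trapping region: Robust collisions

Let $n\ge3$, and let $\zeta$ collect the positions and headings of all agents other than $i$. Then $(\rho,a,b,\zeta)$ are local coordinates on $\mathcal X$.

A *contact configuration* is a point $(0,0,0,\zeta_0)$ at which all beacon distances and all $\rho_j$ with $j\neq i$ are positive. Near such a point, $f$, $k$ and $\dot\zeta$ extend smoothly to $\rho=0$. Let $f_0$ and $k_0$ be the values of $f$ and $k$ there.

If $f_0<\nu k_0$, identity (10) makes $\omega=k_0/2$ a barrier. If $f_0>\lambda k_0$, the variable $z$ decreases at a definite rate. Together, these two facts force a collision.

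**Theorem 4.1.** *Suppose that a contact configuration satisfies*
$$\lambda k_0<f_0<\nu k_0. \tag{17}$$
*Then every neighborhood of it contains a nonempty open subset of $\mathcal X$ whose solutions stay in that neighborhood and end, in finite time, in a single graze of link $i$.*

**Proof.** Condition (17) implies $k_0>0$. Inside the given neighborhood, choose a small coordinate box $U$ about the configuration. We require that on its closure the other distances are positive, $|a|,|b|<\pi/2$, and
$$f-\lambda k\ge g_0>0,\qquad \nu k_0-f>|k_0-k|. \tag{18}$$
Let $\mathcal T=\{\rho>0,\ a>0,\ \omega>k_0/2\}$. On $U\cap\mathcal T$, (5) gives $\cos b-\cos a>\rho k_0/2$, and therefore
$$|b|<a,\qquad \varepsilon a<z<2a,\qquad \rho<a^2/k_0. \tag{19}$$
By (10), (18) and (19), the positive quantity $W=\rho^2(\omega-k_0/2)/E$ increases while the solution is in $U\cap\mathcal T$.

A solution cannot leave $\mathcal T$ while it exists and remains in $U$. Indeed, at a first exit time we would still have $W>0$ and $a\ge0$. Then $\cos b>\cos a$, so $a>0$, and the state would still be in $\mathcal T$.

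Consider the initial states in $U\cap\mathcal T$ with $a<\delta$ and $|\zeta-\zeta_0|<\delta$. This set is open. It is nonempty, since we may take $b=0$ and $\rho<2(1-\cos a)/k_0$.

While such a solution stays in $U$, we have $0<z<2\delta$ and $\dot z\le-g_0$. It can therefore stay for a time at most $2\delta/g_0$. During that time, (19) and the boundedness of $\dot\zeta$ keep it within $O(\delta)$ of the contact configuration. For small $\delta$, it cannot leave $U$. Hence $T\le2\delta/g_0$, and the solution ends in a single collision of link $i$.

Finally, $W\ge W(0)>0$ gives $cE\le\rho^2\omega\le2\rho$. An impact would have $E\asymp\rho^{\varepsilon/2}$, which is incompatible with this bound. So the collision is a graze. ∎

**Proposition 4.2.** *Let $n\ge3$ and $\Delta_i>0$. For every $r\in(\lambda,\nu)$ there is a contact configuration with $k_0>0$ and $f_0=rk_0$.*

**Proof.** Take $\sigma=1$. Place agent $i+1$ away from the beacon, with a heading such that $\kappa_{i+1,b}=\alpha_{ib}+\pi/2$. At contact $\kappa_{ib}=\kappa_{i+1,b}$, so $f_0=\Delta_i$.

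Place agent $i+2$ straight ahead of agent $i+1$. This fixes $f_{i+1}$, and
$$k_0=f_{i+1}+\varepsilon\,\frac{\sin\theta_{i+2}}{\rho_{i+1}}.$$
If $\rho_{i+1}$ is small enough, the heading of agent $i+2$ can be chosen so that $k_0=\Delta_i/r$. Put any remaining agents at distinct points away from these agents and from the beacon. ∎

## 5 Volume analysis: Improbable collisions

We now show that, apart from its boundary, condition (17) accounts for almost all single collisions. The idea is that a set of positive measure can reach a collision only if the flow contracts volume fast enough.

Let $\Phi_t$ be the flow and $J(t,\xi)=\det D\Phi_t(\xi)$. By (2) and (3), the divergence of the vector field is
$$\sum_j\frac{\partial u_j}{\partial\varphi_j}=-\varepsilon\sum_j\frac{\cos\kappa_j}{\rho_j}+O(1).$$
If $T<\infty$ and $I$ is the set of colliding links, Liouville's formula gives
$$J\asymp\prod_{j\in I}E_j. \tag{20}$$

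**Lemma 5.1.** *Let $h\ge0$ be integrable on bounded subsets of $\mathcal X$. For almost every $\xi$ with $T(\xi)<\infty$,*
$$\int_0^{T}h(\Phi_t\xi)\,J(t,\xi)\,dt<\infty.$$

**Proof.** Let $B_m$ be the set of states with all $|\mathbf r_j|\le m$. Each $\Phi_t$ is injective on its domain, and the speeds equal 1. By Tonelli's theorem and a change of variables,
$$\int_{B_m}\int_0^{\min(T,m)}h(\Phi_t\xi)\,J(t,\xi)\,dt\,d\xi\le m\int_{B_{2m}}h<\infty.$$
Now let $m$ run over the positive integers. ∎

For a fixed link $i$ we use the functions
$$h=\rho^pN^{-q},\qquad N=(\rho+\cos^2\kappa_i+\cos^2\theta_{i+1})^{1/2}.$$
Replacing $(\mathbf r_i,\varphi_i,\varphi_{i+1})$ by $(\rho,\beta_i,\kappa_i,\theta_{i+1})$ turns the corresponding volume element into $\rho\,d\rho\,d\beta_i\,d\kappa_i\,d\theta_{i+1}$. For $p>-2$, the integral of $\rho^p$ over the part of a bounded set where $N\le r$ is thus $O(r^{6+2p})$. Summing over dyadic $r$ shows that $h$ is admissible when $0\le q<6+2p$.

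Along a graze, $N=O(\tau)$ by (12). We apply Lemma 5.1 to countably many pairs $(p,q)$. Outside one null set of initial states, every single collision of link $i$ then satisfies
$$\int^T\rho^{-1-\varepsilon/2}E\,dt<\infty, \tag{21}$$
and every single graze also satisfies
$$\int^T\rho^{-1}\tau^{-3}E\,dt<\infty,\qquad \int^T\rho^{\lambda}\tau^{-q}E\,dt<\infty\quad\text{for all }q<6+2\lambda. \tag{22}$$

**Theorem 5.2.** *Let $n\ge3$. Outside a null set of initial states, every single collision is a graze with*
$$\lambda k_*\le f_*\le\nu k_*. \tag{23}$$

**Proof.** For an impact, the integrand in (21) is at least $c/\rho\ge c/(2\tau)$, so (21) fails. A graze that violates (23) falls into at least one of three cases.

*Case 1: $f_*<\lambda k_*$.* By (12) and (14), $\sin a-\lambda\sin b=g\tau+O(\tau^2)$, which is negative near $T$. By (11), $\rho^\lambda E$ increases. So $E\ge c$, and (21) fails.

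*Case 2: $f_*>k_*$.* By (9), $\rho^{\varepsilon/2}\sin y/E$ decreases strictly near $T$. It must remain positive, since otherwise $\dot\rho>0$ on a terminal interval. It is also bounded above, so
$$\rho^{-1-\varepsilon/2}E\ge c\,\frac{\sin y}{\rho}\ge \frac c2\,\frac{|\dot\rho|}{\rho}.$$
Since $\log\rho\to-\infty$, (21) fails.

*Case 3: $\nu k_*<f_*\le k_*$.* Here $k_*>0$ and $g>0$, so Lemma 3.2 applies. The differentiated quantity in (16) is positive and decreasing, and therefore $\int^T\rho\tau E^{-1}dt<\infty$. If (22) held, the Cauchy–Schwarz inequality would give
$$\int^T\frac{dt}{\tau}\le\Big(\int^T\frac{\rho\tau}{E}\,dt\Big)^{1/2}\Big(\int^T\frac{E}{\rho\tau^3}\,dt\Big)^{1/2}<\infty,$$
which is false. ∎

Combining this with (15) and Section 4 gives a criterion in terms of the control parameters.

**Theorem 5.3.** *Consider the system (1), (3) with $n\ge3$ agents of equal speed, and let $\Delta_i$ be given by (4).*

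*(a) If $\Delta_i>0$, a nonempty open set of initial states leads to a single collision of link $i$ in finite time.*

*(b) If $\Delta_i<0$, the initial states leading to a single collision of link $i$ form a null set.*

*(c) If $\Delta_j<0$ for every $j$, almost every solution either exists for all $t\ge0$ or ends with three consecutive agents at one point.*

**Proof.** Part (a) follows from Proposition 4.2 and Theorem 4.1. For (b), note that (23) forces $k_*\ge0$ and hence $f_*\ge0$, whereas (15) gives $f_*<0$.

For (c), suppose that $T<\infty$ and that $I$ contains no two consecutive links. If $I$ is empty, then $J\asymp1$ and $\rho_{jb}\le\tau$ for some $j$. Lemma 5.1 with $h=\sum_j\rho_{jb}^{-1}$ shows that such solutions form a null set.

Let $I$ be nonempty. Proposition 3.1 applies to each $i\in I$, so all headings converge. Hence $f$ and $k$ converge on each colliding link. We claim that
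$$E_i\ge c\,\rho_i^{\varepsilon/2}\qquad(i\in I).$$
This is known for an impact. For a graze, (15) still holds and gives $f_*<0$. We show that $x<0$ near $T$.

- If $k_*\le0$, then by (8) $\rho^\nu\sin x$ increases to zero, so $x<0$.
- If $k_*>0$, then $z$ increases to zero, so $z<0$. Since $\rho\to0$, we have $y>0$ at times arbitrarily close to $T$, and by (9) this sign persists. So $\varepsilon x=z-2\nu y<0$.

It follows that
$$\frac{d}{dt}\log\big(E\rho^{-\varepsilon/2}\big)=-\frac{\varepsilon\sin x\cos y}{\rho}>0,$$
which proves the claim.

Because $I$ omits a link, the vectors $\mathbf r_{i+1}-\mathbf r_i$ with $i\in I$ are independent linear coordinates. Hence $h=\prod_{i\in I}\rho_i^{-1-\varepsilon/2}$ is integrable on bounded sets. By (20), $hJ\ge c/\tau$ near $T$. Lemma 5.1, applied to each of the finitely many sets $I$, completes the proof. ∎

**Corollary 5.4.** *Let $n\ge3$, and suppose that some agent has $\mu_i=\mu_i^b$ and $\lambda>(1-\lambda)\cos\alpha_i$. Then the circling equilibria do not attract almost every initial state, however the remaining parameters are chosen. The inequality holds for every $\alpha_i$ when $\lambda>1/2$.*

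**Proof.** The solutions in Theorem 5.3(a) cease to exist in finite time. ∎

**Remark 5.5.** The corollary covers the ten-agent simulation of Galloway and Dey (2018) and the parameters of the five-robot experiment of Galloway and Dey (2015). Both use $\lambda=1/2$ and nonzero $\alpha_i$. Our open sets start with the pair already close, and we do not estimate the size of the full collision basin. If $\cos\alpha_i>0$, single collisions of link $i$ can be made improbable by choosing $\mu_i/\mu_i^b>\lambda/((1-\lambda)\cos\alpha_i)$.

**Remark 5.6.** Three agents are needed in Theorem 5.3(a). For $n=2$ we have $\theta_i=\kappa_i$, so (2) and (20) give $J\asymp\rho^\varepsilon$. Lemma 5.1 with $h=\rho^{-1-\varepsilon}$ then shows that finite-time collisions are null for all parameters.

## 6 Analysis of reduced dynamics near contact

Consider a single graze with $\lambda k_*<f_*<\nu k_*$, and put
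$$\gamma=\frac{k_*-f_*}{f_*-\lambda k_*}\in(1,\infty),\qquad \gamma_H=\frac{6+2\lambda}{5+2\lambda}.$$
We introduce the similarity variables
$$s=-\log\tau,\qquad R=\frac{\rho}{g\tau^2},\qquad V=-\frac{\dot\rho}{g\tau},\qquad P=\frac VR,\qquad \Omega=\frac{\varepsilon\omega}{g}.$$
By (12), $R$ and $V$ are bounded. The pursuer's steering command is $\sigma u_i=f+g\Omega$.

From (12) and (14) we have $\varepsilon\tan x=g\tau(1-\nu V+O(\tau))$. Since $\omega=-\dot\rho\tan x/\rho$, this gives
$$\Omega=P\,\big(1-\nu V+O(\tau)\big). \tag{24}$$
We also have $dR/ds=2R-V$ and $dV/ds=V-\ddot\rho/g$, where by (5)
$$-\ddot\rho=k\cos b-f\cos a-(\cos b-\lambda\cos a)\,\omega.$$
Define a new time by $d\eta=ds/R$. It tends to infinity with $s$ because $R$ is bounded. With primes denoting $d/d\eta$, we obtain
$$R'=R(2R-V),\qquad V'=R(V+\gamma+e_1)-V(1-\nu V+e_2), \tag{25}$$
where $e_1$ and $e_2$ are continuous functions of time of size $O(e^{-s})$. We call (25) with $e_1=e_2=0$ the *reduced system*.

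We use two published results.

**(T)** (Thieme, 1992.) Let a planar vector field be continuous in time and locally Lipschitz in the state. Suppose it converges locally uniformly, as time tends to infinity, to a locally Lipschitz autonomous field with finitely many equilibria. Then the forward limit set of a bounded solution has one of three forms, each described in terms of the autonomous field:

- It is one equilibrium.
- It is a union of periodic orbits, possibly together with centers that they surround.
- It contains equilibria joined in a cyclic chain by orbits lying in the limit set. A homoclinic loop counts as such a chain.

**(Q)** (Coll and Llibre, 1988; Coppel, 1989.) A planar quadratic system with an invariant straight line has at most one limit cycle, and such a cycle is hyperbolic.

**Theorem 6.1.** *Let $n\ge3$, and consider a single graze of link $i$ with $\lambda k_*<f_*<\nu k_*$.*

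*(a) If $\gamma>2$, then $\rho_i\sim C\tau^\gamma$ for some $C>0$, and $\sigma u_i\to k_*$.*

*(b) If $\gamma_H<\gamma<2$, then*
$$\rho_i\sim g\,\frac{2-\gamma}{4+2\lambda}\,\tau^2,\qquad \sigma u_i\to k_*+g\,\frac{2-\gamma}{2+\lambda}.$$

*(c) If $1<\gamma<\gamma_H$ and the initial state lies outside a fixed null set, then*
$$\rho_i=g\tau^2\big[\Pi(s_0-\log\tau)+o(1)\big]$$
*for some $s_0$. Here $\Pi$ is a positive, nonconstant periodic function that depends only on $\lambda$ and $\gamma$. The command $u_i$ is bounded but has no limit.*

*If $\Delta_i>0$, each of the three ranges of $\gamma$ occurs on a nonempty open set of initial states.*

**Proof.** Let $\Lambda$ be the forward limit set of $(R,V)$. Since $\varepsilon k_*=g(1+\gamma)$, Lemma 3.2 gives $\Omega>\Omega_0:=(1+\gamma)/2$ near $T$. By (24),
$$\Lambda\subset\mathcal K=\{0\le\Omega_0R\le V(1-\nu V)\}.$$
The reduced system has at most three equilibria. Those in $\mathcal K$ are $O=(0,0)$, $S=(0,1/\nu)$ and, when $\gamma<2$,
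$$G=(R_*,2R_*),\qquad R_*=\frac{2-\gamma}{2+4\nu}=\frac{2-\gamma}{4+2\lambda}.$$
The Jacobian at $G$ has determinant $(2-\gamma)R_*>0$ and trace $(5+2\lambda)R_*-1$. So $G$ is a sink for $\gamma>\gamma_H$ and a source for $\gamma<\gamma_H$. In neither case can it belong to a cyclic chain.

*Step 1: the point $S$.* This point is a saddle with eigenvalues $1$ and $-1/\nu$. Its stable eigenvector is $(1,-\Omega_1)$, where $\Omega_1=(1+\nu\gamma)/(1+\nu)$. Along the stable manifold, $V(1-\nu V)/R\to\Omega_1$. Since $\gamma>1$, we have $\Omega_1<\Omega_0$. Thus no nonconstant reduced orbit in $\mathcal K$ converges to $S$, and $S$ belongs to no cyclic chain in $\mathcal K$.

Suppose that $\Lambda=\{S\}$. Then $0<x=o(\tau)$ and $y\asymp\tau$, so $\sin a\sim-\sin b\sim y$. Since $\omega>k_*/2$ and $f_*<\nu k_*$, we have $2\nu\omega-f\ge c\omega$ and $2\omega-k\ge-o(1)$. By (7), $\rho\dot\omega\ge c\,\omega y$ near $T$. As $\rho\omega\le2xy$, it follows that
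$$\frac{d}{dt}\Big(-\frac1\omega\Big)\ge\frac{c}{2x}\ge\frac{c}{2\tau}.$$
This is impossible, because $-1/\omega$ stays negative. Hence $\Lambda\ne\{S\}$.

*Step 2: the point $O$.* From (25),
$$P'=\gamma-V+e_1-P\,\big(1-(1+\nu)V+e_2\big),\qquad R'=R^2(2-P). \tag{26}$$
So any solution with $R>0$ that converges to $O$ has $P\to\gamma$. This applies both to (25) and to the reduced system.

If $\gamma<2$, such a solution would have $R$ eventually increasing, which is impossible. In that case $\Lambda\ne\{O\}$, and the only nonconstant reduced orbit in $\mathcal K$ that converges to $O$ is the segment from $S$. By Step 1, $\mathcal K$ contains no cyclic chain. By (T), for $\gamma<2$ with $\gamma\neq\gamma_H$, the set $\Lambda$ is either $\{G\}$ or a union of periodic orbits in $R>0$.

*Step 3: proof of (a).* Along the reduced system,
$$\big(R^\nu(1-\nu V)\big)'=\nu R^{\nu+1}\big(2-\gamma-(1+2\nu)V\big).$$
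For $\gamma>2$ this is negative on $\mathcal K\cap\{R>0\}$. Hence $\mathcal K$ contains no periodic orbit and no loop at $O$. By (T) and Step 1, $\Lambda=\{O\}$, and so $P\to\gamma$.

Since $d\log R/ds=2-P$, both $R$ and $V$ are $O(e^{-cs})$ for some $c\in(0,1)$. By (26),
$$R\,\frac{d}{ds}(P-\gamma)=-(1+o(1))(P-\gamma)+O(e^{-cs}).$$
As $R\to0$, comparison with $\pm Ce^{-cs}$ gives $P-\gamma=O(e^{-cs})$. Therefore $\log R+(\gamma-2)s$ converges, which means $\rho\sim C\tau^\gamma$. By (24), $\Omega\to\gamma$, and so $\sigma u_i\to f_*+g\gamma=k_*$.

*Step 4: proof of (b).* In the time $s$, the reduced system on $R>0$ has divergence $3+2\nu P-1/R$. It also satisfies
$$\frac{d}{ds}\Big(P+\frac1R\Big)=-\frac{2-\gamma}{R}-P+(1+\nu)P^2.$$
Let $\langle\cdot\rangle$ denote the average over a periodic orbit. Since $d\log R/ds=2-P$, we have $\langle P\rangle=2$. Hence
$$(2-\gamma)\langle1/R\rangle=(1+\nu)\langle P^2\rangle-2\ge2+4\nu,$$
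that is, $\langle1/R\rangle\ge1/R_*$. The mean divergence is then at most $5+2\lambda-1/R_*$, which is negative for $\gamma>\gamma_H$.

So every periodic orbit in $R>0$ would be attracting, as is $G$. If one existed, a nonperiodic orbit just inside it would be bounded in backward time. By the Poincaré–Bendixson theorem, that orbit would accumulate in backward time on $G$ or on a periodic orbit. Both are impossible, since they attract. Thus $\Lambda=\{G\}$. At $G$ we have $\Omega=\gamma+2R_*$, and (b) follows.

*Step 5: proof of (c).* Suppose that $\Lambda=\{G\}$. By (11) and (14),
$$\frac{d}{ds}\log(\rho^\lambda E)\to-\frac1{R_*},\qquad\text{so}\qquad \rho^\lambda E=\tau^{1/R_*+o(1)}.$$
For $\gamma<\gamma_H$ we have $1+1/R_*<6+2\lambda$. The second condition in (22) therefore fails, and the initial state lies in the null set excluded there.

Otherwise $\Lambda$ is a union of periodic orbits, each of which surrounds $G$ and no other equilibrium. These orbits are isolated. Indeed, by analyticity a nonisolated one would belong to an annulus of periodic orbits extending inward to $G$, whereas $G$ is a source.

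The reduced system is quadratic and leaves the line $R=0$ invariant. By (Q), $\Lambda$ is a single hyperbolic cycle. It is attracting, because it is the only cycle around a source.

Near this cycle there is a smooth asymptotic phase that advances at unit rate in $s$ along the reduced system (Guckenheimer, 1975). Along (25), its rate is $1+O(e^{-s})$. The error is integrable, so $(R,V)$ approaches a fixed time translate of the periodic solution. We take $\Pi$ to be the $R$-component of that solution. It is nonconstant, since a constant $R$ would force $V=2R$.

On the cycle, $dV/ds=V+\gamma-\Omega$. If $\Omega$ were constant there, periodicity would make $V$ constant, and then $R$ as well. So $\Omega$ is nonconstant on the cycle, and $\sigma u_i=f+g\Omega$ is bounded without converging.

Finally, Proposition 4.2 realizes every ratio $r=f_0/k_0\in(\lambda,\nu)$, and $(1-r)/(r-\lambda)$ ranges over $(1,\infty)$. By Theorem 4.1, an open set of solutions has $(k_*,f_*)$ as close to $(k_0,f_0)$ as we wish. This proves the last assertion. ∎

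**Remark 6.2.** Written for $\rho(\tau)$, the reduced system is
$$\rho\rho_{\tau\tau}+\nu\rho_\tau^2-g\tau\rho_\tau+g\gamma\rho=0.$$
For $1<\gamma<2$, after a rescaling of $\rho$, this is the profile equation for backward similarity solutions of the porous medium equation in pressure form,
$$v_t=(m-1)vv_{XX}+v_X^2,\qquad m=\frac{3+\lambda}{1+\lambda}.$$
The similarity variable is $X/(-t)^{1/(2-\gamma)}$. The cycle in (c) corresponds to the oscillatory waiting-time profiles studied by Lacey et al. (1982) and Gratton and Vigo (1998). In the pursuit problem, it makes the steering command oscillate infinitely often before contact.

## 7 Conclusion

We have shown that beacon-referenced cyclic pursuit with at least three agents of equal speed can fail in finite time on an open set of initial states. For a single pursuer–target pair, this happens when $\lambda\mu_i^b>(1-\lambda)\mu_i\cos\alpha_i$, and it has probability zero under the reverse strict inequality. Almost every such collision is a side-by-side contact, and in each of the three regimes of Theorem 6.1 the steering command stays bounded. The criterion gives a designer a constraint on the gain ratio that local stability analysis does not reveal.

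We have not decided the case $\Delta_i=0$, the boundary cases of (23), or the contact law at $\gamma=2$ and $\gamma=\gamma_H$. The main remaining question is whether three consecutive agents can collide with positive probability. If they cannot, Theorem 5.3(c) shows that almost every solution exists for all time whenever every $\Delta_i$ is negative.
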